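\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\hM}{\hat M}
\newcommand{\hn}{\hat n}
\newcommand{\hx}{\hat x}
\newcommand{\hH}{\hat H}
\newcommand{\hV}{\hat V}
\newcommand{\Rc}{\mathsf{R}}
\newcommand{\Rol}{\mathsf{Rol}}
\newcommand{\Orb}{\mathcal{O}_R}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Hol}{\mathrm{Hol}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Rolling a Three-Manifold on a Surface:\\ a Short Proof of the Structure Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M$ and $\hM$ be connected complete oriented Riemannian manifolds of dimensions $3$ and $2$, and let $M$ roll on $\hM$ without slipping or spinning. Mortada, Kokkonen and Chitour proved that, over an open dense subset of any non-open orbit, $M$ is locally a warped product with affine warping function. Their proof rests on the classification of non-open orbits for two three-manifolds. We give a short direct proof, which also yields more: $M$ is flat or has a parallel line field. Hence the system is completely controllable exactly when the holonomy group of $M$ is $SO(3)$. Without completeness, the same argument gives the warped product statement. We also reprove, in all dimensions, the controllability criterion for rolling when only spinning is forbidden.
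\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the rolling of a Riemannian manifold $(M,g)$ of dimension $n$ on a Riemannian manifold $(\hM,\hat g)$ of dimension $\hn$, as modelled by Mortada, Kokkonen and Chitour \cite{MKC}. As in their work, both manifolds are for the moment connected, complete and oriented. A state $q=(x,\hx;A)$ consists of two contact points and a partial isometry $A:T_xM\to T_{\hx}\hM$ of maximal rank. The state space $Q$ carries two control systems: $\Sigma_{NS}$ forbids spinning, and $\Sigma_R$ forbids both spinning and slipping.

The orbits of $\Sigma_{NS}$ can be read off from the holonomy groups. Those of $\Sigma_R$ are much harder to describe, and the deepest result of \cite{MKC} is the following structure theorem (Theorem 4.15 there).
\begin{quote}
\emph{Let $(n,\hn)=(3,2)$. Every non-open orbit of $\Sigma_R$ has an open dense subset $O$ such that, whenever $(x,\hx;A)\in O$, a neighbourhood of $x$ is isometric to a warped product $(I\times N,\,dr^2+f(r)^2g_N)$, with $I$ an open interval and $f''=0$.}
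\end{quote}
The only proof known to us replaces $\hM$ by $\R\times\hM$ and applies the classification, due to Chitour and Kokkonen, of non-open orbits for two three-manifolds (\cite[Theorem 7.1]{CK}, see also \cite{CK3}). That classification is proved by a case analysis of about twenty-five pages \cite[Section 7.2]{CK}, supported by an appendix on special three-dimensional metrics. The later paper \cite{MCKW} treats the different problem $(n,\hn)=(2,3)$.

We work instead with the covectors that annihilate a non-open orbit. They give vectors in the kernel of a symmetric matrix, the rolling curvature. Differentiating this fact once defines a product of annihilating covectors (Proposition \ref{p:product}). Where $\hM$ is curved, the cube of a suitable covector gives a nonzero vector on $M$ whose parallel translates all lie in the kernel of the curvature operator. A short holonomy argument, which also covers flat $\hM$, finishes the proof. Beyond elementary Riemannian geometry, we use only the Orbit Theorem and the structure equations of the frame bundle.

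The conclusion, Theorem \ref{t:main}, is that $M$ is flat or has a parallel line field. Thus one may take for $O$ the whole orbit, and $f\equiv1$. It follows that for $(n,\hn)=(3,2)$ the system $\Sigma_R$ is completely controllable if and only if $M$ has holonomy $SO(3)$, whatever the complete surface $\hM$ (Corollary \ref{c:R}). We have not found these two global statements in the literature. Non-constant warping functions are needed only if completeness is dropped, and the Appendix proves the structure theorem in that generality. Section \ref{s:NS} contains a brief proof of the criteria \cite[Theorems 5.2 and 5.3]{MKC} for $\Sigma_{NS}$.

Several ingredients come from earlier work. The lift to frame bundles is used by Bryant and Hsu \cite{BH} and by Grong \cite{G1}. The equations of Proposition \ref{p:adjoint} are the usual equations of abnormal extremals; see \cite{G2} for the Hamiltonian approach to rolling. The rolling curvature is taken from \cite{CK}, where it is also differentiated along non-open orbits. Proposition \ref{p:holonomy} and the last step of Theorem \ref{t:main} adapt classical arguments on affine holonomy \cite[Section IV.7]{KN}, whose counterpart for rolling on Euclidean space is \cite[Section 6.1]{CK}. Our contribution is the product of covectors and its use in place of the classification.

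\section{Notations}

Manifolds are smooth, and $M$, $\hM$ are connected and oriented. From now on, completeness is assumed only where stated. We write $\nabla$ for the Levi-Civita connection and $P_0^t(\gamma)$ for parallel transport along $\gamma$.

When $\dim M=3$, the \emph{curvature operator} is the symmetric endomorphism $\Rc$ of $TM$ defined by
\[
(\nabla_X\nabla_Y-\nabla_Y\nabla_X-\nabla_{[X,Y]})W=-\Rc(X\times Y)\times W .
\]
When $\dim\hM=2$, its Gaussian curvature is denoted by $K$. The standard basis of $\R^3$ is $e_1,e_2,e_3$. We put $e=e_3$, identify $e^\perp$ with $\R^2$, and let $\mathrm{pr}:\R^3\to\R^2$ be the orthogonal projection.

The \emph{orbit} of a point under a family of smooth vector fields is the set of points reached from it by composing their local flows. The Orbit Theorem \cite{S} says that an orbit is a connected immersed submanifold, that the fields of the family are tangent to it, and that their local flows preserve its tangent bundle. If one point of an orbit is interior, then the flows show that all are. So a non-open orbit has empty interior.

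\section{Rolling Motions}

\subsection{The State Space and the Two Systems}

The space $Q$ consists of the triples $(x,\hx;A)$, where $A:T_xM\to T_{\hx}\hM$ is linear, $A^TA=\id$ if $n\le\hn$, and $AA^T=\id$ if $n\ge\hn$. If $n=\hn$, we require $A$ to preserve orientation. The fibers of $Q\to M\times\hM$ are connected Stiefel manifolds, or copies of $SO(n)$, so $Q$ is connected.

A piecewise smooth curve $(\gamma(t),\hat\gamma(t);A(t))$ in $Q$ is a trajectory of $\Sigma_{NS}$ if
\begin{equation}\label{e:NS}
A(t)=P_0^t(\hat\gamma)\,A(0)\,P_0^t(\gamma)^{-1}.
\end{equation}
It is a trajectory of $\Sigma_R$ if moreover $\dot{\hat\gamma}=A\dot\gamma$. In both cases the trajectories are the curves tangent to a smooth distribution, and the reachable sets are the orbits of the sections of that distribution. As usual, absolutely continuous curves give the same orbits. We write $\Orb(q)$ for the $\Sigma_R$-orbit of $q$. A system is \emph{completely controllable} if $Q$ is a single orbit.

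\subsection{The Lift to Frames and the Lie Brackets}

From here to the end of Section \ref{s:orbits}, $(n,\hn)=(3,2)$. Let $\mathcal F$ be the manifold of pairs $z=(u,\hat u)$ of oriented orthonormal frames $u:\R^3\to T_xM$ and $\hat u:\R^2\to T_{\hx}\hM$. The map
\[
\rho:\mathcal F\to Q,\qquad \rho(u,\hat u)=(x,\hx;\hat u\circ\mathrm{pr}\circ u^{-1}),
\]
is a circle bundle. Its fibers are obtained by rotating both frames through the same angle about $e$. We regard $K$ as a function on $\mathcal F$, and $\Rc$ as the symmetric matrix function $u^{-1}\Rc u$.

For $a\in\R^3$, consider the following vector fields on $\mathcal F$.
\begin{itemize}
\item $H_a$ moves $u$ by parallel transport with velocity $ua$, and $\hH_a$ moves $\hat u$ by parallel transport with velocity $\hat u\,\mathrm{pr}(a)$. In particular $\hH_e=0$.
\item $V_a$ generates the rotations $u\mapsto u\exp(t\,a\times{})$, and $\hV$ generates the positive unit speed rotation of $\hat u$.
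\end{itemize}
Hatted fields commute with unhatted ones, and the structure equations \cite[Chapter III]{KN} give
\begin{equation}\label{e:brackets}
[H_a,H_b]=V_{\Rc(a\times b)},\qquad [H_a,V_b]=H_{a\times b},\qquad
[\hH_a,\hH_b]=K\ip{a\times b}{e}\hV .
\end{equation}
Set
\[
L_a=H_a+\hH_a,\qquad Z=V_e+\hV .
\]
The field $Z$ is tangent to the fibers of $\rho$. An integral curve of $L_a$ projects to the trajectory of $\Sigma_R$ over the geodesic of $M$ with initial velocity $ua$. If $M$ and $\hM$ are complete, so is each $L_a$. In that case every broken geodesic starting at $x$ lifts to a concatenation of such integral curves starting at $z$.

\section{Rolling Orbits}\label{s:orbits}

We first study the covectors annihilating a non-open orbit, and then deduce the structure of $M$.

\subsection{The Annihilator of a Non-Open Orbit}\label{s:ann}

Suppose that $\Orb(q_0)$ is not open. Let $\cN\subset\mathcal F$ be the orbit of a point of $\rho^{-1}(q_0)$ under $Z$ and the fields $L_a$. Since $\rho$ is open and $\rho(\cN)\subset\Orb(q_0)$, the manifold $\cN$ has positive codimension. Hence the spaces
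\[
E_z=\{\lambda\in T_z^*\mathcal F\mid \lambda(T_z\cN)=0\},\qquad z\in\cN,
\]
form a smooth vector bundle $E$ of positive rank over $\cN$. The local flow $\phi_t$ of $L_a$ carries $\lambda\in E_z$ to $\lambda_t=\phi_{-t}^*\lambda\in E_{\phi_t(z)}$. We call this \emph{transport} along $L_a$.

To $\lambda\in E_z$ we attach $p,m\in\R^3$ and $h\in\R$ by
\[
\lambda(H_b)=\ip pb,\qquad \lambda(V_b)=\ip mb,\qquad h=\ip me .
\]
As $\lambda$ vanishes on $L_b$ and $Z$, we have $\lambda(\hH_b)=-\ip pb$ and $\lambda(\hV)=-h$. Thus $p\perp e$, and $p$ and $m$ determine $\lambda$. We write $\lambda=(p,m)$.

\begin{proposition}\label{p:adjoint}
Every $(p,m)\in E$ satisfies
\begin{equation}\label{e:kernel}
\Rc m=Kh\,e,
\end{equation}
and its transport along $L_a$ is governed by
\begin{equation}\label{e:adjoint}
\dot p=Kh\,e\times a,\qquad \dot m=p\times a .
\end{equation}
\end{proposition}

\begin{proof}
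The field $[L_a,L_b]$ is tangent to $\cN$. By \eqref{e:brackets},
\[
0=\lambda([L_a,L_b])=\ip{\Rc m-Kh\,e}{a\times b}
\]
for all $a,b$, which is \eqref{e:kernel}. For any vector field $Y$ we have $\frac d{dt}\lambda_t(Y)=\lambda_t([L_a,Y])$. Taking $Y=H_b$ and $Y=V_b$ gives
\[
\ip{\dot p}b=\ip{\Rc m}{a\times b},\qquad \ip{\dot m}b=\ip p{a\times b}.
\]
Together with \eqref{e:kernel}, these are \eqref{e:adjoint}.
\end{proof}

Equation \eqref{e:kernel} says that $m$ lies in the kernel of the \emph{rolling curvature} $\Rol=\Rc-Kee^T$. The symmetry of this matrix is what makes the next step work. Define $k\in e^\perp$ by $\ip kb=\hH_bK$.

\begin{proposition}\label{p:product}
If $\lambda=(p,m)$ and $\lambda'=(p',m')$ belong to $E_z$, then so does
\[
\lambda*\lambda'=\big(hh'k,\ K(h'm+hm')\times e\big).
\]
In particular, $E_z$ contains
\begin{equation}\label{e:cube}
\lambda*(\lambda*\lambda)=\big(0,\ 2K^2h^2\,(m\times e)\times e\big).
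\end{equation}
\end{proposition}

\begin{proof}
Keep $m,m'\in\R^3$ fixed, and let $\mu$ be the differential at $z$ of the function
\[
\ip{\Rol\,m}{m'}=\ip{\Rc m}{m'}-Khh'
\]
on $\mathcal F$. Extend $\lambda$ to a local section $(\tilde p,\tilde m)$ of $E$. Differentiating $\Rol\,\tilde m=0$ along $Y\in T_z\cN$ gives
\[
(Y\Rol)\,m+\Rol\,(Y\tilde m)=0 .
\]
Take the scalar product with $m'$. The second term drops out, because $\Rol(z)$ is symmetric and kills $m'$. Hence $\mu(Y)=0$, that is, $\mu\in E_z$.

It remains to compute the components of $\mu$. Since $\Rc$ does not depend on $\hat u$, we have $\mu(H_b)=-\mu(\hH_b)=hh'\ip kb$. Rotating $u$ and using \eqref{e:kernel}, we find
\[
\mu(V_b)=\ip{b\times m}{\Rc m'}+\ip{\Rc m}{b\times m'}=K\ip{(h'm+hm')\times e}{b}.
\]
So $\mu=\lambda*\lambda'$. For \eqref{e:cube}, take $\lambda'=\lambda*\lambda$, which has $m'=2Kh\,m\times e$ and $h'=0$.
\end{proof}

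We call $(p,m)\in E$ \emph{stationary} if $p=0$ and $h=0$. Such a pair is a constant solution of \eqref{e:adjoint} for every $a$, so it remains stationary under transport. The covector \eqref{e:cube} is always stationary.

\begin{proposition}\label{p:stationary}
If $z\in\cN$ and $K(z)\neq0$, then $E_z$ contains a nonzero stationary covector.
\end{proposition}

\begin{proof}
Take $0\neq\lambda\in E_z$, and assume that it is not stationary. We transport it at most three times, using \eqref{e:adjoint}. Each move is short enough to preserve $K\ne0$ and the inequalities already obtained.
\begin{enumerate}
\item If $h=0$, then $p\ne0$. Take $a=e\times p$. Since $\dot h=|p|^2$, we reach $h\neq0$.
\item If now $p=0$, take $a=e_1$. Since $\dot p=Kh\,e_2$, we reach $p\ne0$.
\item If now $m\times e=0$, take $a=e$. Since $\dot m\times e=-p$, we reach $m\times e\neq0$.
\end{enumerate}
After these moves the stationary covector \eqref{e:cube} is nonzero. Transport it back to $z$.
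\end{proof}

\subsection{The Structure of $M$}

When $Kh=0$, equations \eqref{e:kernel} and \eqref{e:adjoint} no longer involve $\hM$. Use the frame $u$, which is parallel along each $L_a$, to view $p$ and $m$ as tangent vectors of $M$. The equations then say that $\Rc m=0$ and that $(p,m)$ is parallel for the connection
\[
D_X(p,m)=(\nabla_Xp,\ \nabla_Xm-p\times X)
\]
on $TM\oplus TM$.

\begin{proposition}\label{p:holonomy}
Let $U\subset M$ be open and connected. Suppose that $TU\oplus TU$ has a nonzero $D$-parallel subbundle $S$ such that $\Rc m=0$ for all $(p,m)\in S$. Then $U$ is flat, or has a parallel line field, or has a vector field $\xi$ with $\nabla\xi=\id$.
\end{proposition}

\begin{proof}
Assume that the first two alternatives fail. The orthogonal complement of a parallel plane field is a parallel line field, so the only parallel subbundles of $TU$ are $0$ and $TU$. By the form of $D$, both
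\[
S'=\{m\mid(0,m)\in S\}\quad\text{and}\quad S''=\{p\mid (p,m)\in S\text{ for some }m\}
\]
are invariant under $\nabla$-parallel transport. Since $S'\subset\ker\Rc$ and $U$ is not flat, $S'=0$. Then $S''\ne0$, so $S''=TU$.

Thus $S$ is the graph $m=Bp$ of a smooth endomorphism $B$ of $TU$. That $S$ is $D$-parallel means $(\nabla_XB)p=p\times X$. Write the skew-symmetric part of $B$ as $p\mapsto p\times\xi$. Taking skew-symmetric parts in the last identity gives $\nabla_X\xi=X$.
\end{proof}

\begin{theorem}\label{t:main}
Let $M$ and $\hM$ be connected complete oriented Riemannian manifolds of dimensions $3$ and $2$. If some orbit $\Orb(q_0)$ is not open in $Q$, then $M$ is flat or has a parallel line field. In particular, every point of $M$ has a neighbourhood isometric to $(I\times N,\,dr^2+f(r)^2g_N)$, with $I$ an open interval and $f\equiv1$.
\end{theorem}

\begin{proof}
For $x\in M$, let $S_x\subset T_xM\oplus T_xM$ be the subspace of pairs whose $D$-parallel transport along every broken geodesic from $x$ satisfies $\Rc m=0$. Transport along a broken geodesic from $x$ to $y$ maps $S_x$ onto $S_y$. Transporting a basis of $S_x$ along radial geodesics therefore gives a smooth local frame of $S$, whose $D$-derivative vanishes at $x$. Hence $S$ is a $D$-parallel subbundle.

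If $K$ vanishes identically on $\cN$, take any nonzero $\lambda\in E$. Otherwise, take a nonzero stationary $\lambda\in E$, which exists by Proposition \ref{p:stationary}. In both cases $Kh=0$ along all successive transports of $\lambda$. Since every broken geodesic lifts, Proposition \ref{p:adjoint} shows that $\lambda$ defines a nonzero element of $S$. So Proposition \ref{p:holonomy} applies with $U=M$.

It remains to show that a field $\xi$ with $\nabla\xi=\id$ forces $M$ to be flat. The Lie derivative of $g$ along $\xi$ is $2g$, so the flow $\psi_t$ of $\xi$ satisfies $\psi_t^*g=\exp(2t)\,g$. The curve $t\mapsto\psi_{-t}(x)$ has speed $\exp(-t)|\xi(x)|$. For $t\ge0$ it thus stays in a closed ball, which is compact, and it is defined for all such $t$. By the scaling of curvature under homotheties,
\[
|\Rc|(x)=\exp(-2t)\,|\Rc|(\psi_{-t}(x))\longrightarrow0\qquad(t\to\infty).
\]
So $M$ is flat.

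Finally, in both cases of the conclusion there is a parallel unit vector field near each point. It is a Killing field and locally a gradient, so its flow from a level surface gives product coordinates.
\end{proof}

\section{Controllability Results}

\subsection{The System $\Sigma_{NS}$}\label{s:NS}

Here $n$ and $\hn$ are arbitrary. Fix oriented orthonormal frames at $x\in M$ and $\hx\in\hM$. They identify the holonomy groups with Lie subgroups $\Hol\subset SO(n)$ and $\widehat{\Hol}\subset SO(\hn)$, whose Lie algebras we denote by $\mathfrak h$ and $\hat{\mathfrak h}$. They also identify the fiber of $Q$ over $(x,\hx)$ with a connected manifold $\St$ of $\hn\times n$ matrices, with
\[
T_A\St=\begin{cases}\{B\mid A^TB\in\mathfrak{so}(n)\}&\text{if }n\le\hn,\\
\{B\mid BA^T\in\mathfrak{so}(\hn)\}&\text{if }n\ge\hn.\end{cases}
\]
The next statement contains \cite[Theorems 5.2 and 5.3]{MKC}, without the simple connectedness assumed in the second. The reduction to a group action is that of \cite{CK,MKC}.

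\begin{theorem}\label{t:NS}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\Sigma_{NS}$ is completely controllable;
\item[(ii)] $\hat{\mathfrak h}A-A\mathfrak h=T_A\St$ for every $A\in\St$;
\item[(iii)] $\hat{\mathfrak h}A-A\mathfrak h=T_A\St$ for some $A\in\St$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $G=\widehat{\Hol}\times\Hol$ act on $\St$ by $(\hat C,C)\cdot A=\hat CAC^{-1}$. The curves $\gamma$ and $\hat\gamma$ in \eqref{e:NS} are arbitrary, so every orbit of $\Sigma_{NS}$ meets $\St$ in exactly one $G$-orbit. Thus (i) says that $G$ acts transitively. The orbit map $G\to\St$ at $A$ has constant rank, and its differential at the identity has image $\hat{\mathfrak h}A-A\mathfrak h$.

If this map is onto, it is a submersion by Sard's theorem, since holonomy groups are second countable. So (i) implies (ii), which implies (iii). Under (iii), $G\cdot A$ contains a ball of $\St$ of some radius $\varepsilon>0$ about $A$. As $G$ preserves the Euclidean distance between matrices, $G\cdot A$ contains the $\varepsilon$-ball about each of its points. It is therefore open and closed, and equals $\St$.
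\end{proof}

\subsection{The System $\Sigma_R$}

\begin{corollary}\label{c:R}
Let $M$ and $\hM$ be connected, complete and oriented, of dimensions $3$ and $2$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Sigma_R$ is completely controllable;
\item[(ii)] $\Sigma_{NS}$ is completely controllable;
\item[(iii)] the holonomy group of $M$ is $SO(3)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Trajectories of $\Sigma_R$ are trajectories of $\Sigma_{NS}$, so (i) implies (ii). Under (ii), Theorem \ref{t:NS} gives $3=\dim\St\le\dim\mathfrak h+1$. Since $\mathfrak{so}(3)$ has no two-dimensional subalgebra, (iii) follows. Under (iii), $M$ is not flat and has no parallel line field. By Theorem \ref{t:main} all orbits of $\Sigma_R$ are open, and (i) follows because $Q$ is connected.
\end{proof}

\section{Appendix: Incomplete Metrics}

Propositions \ref{p:adjoint}--\ref{p:holonomy} do not use completeness. They give the following local statement.

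\begin{theorem}
Let $M$ and $\hM$ be connected oriented Riemannian manifolds of dimensions $3$ and $2$, not necessarily complete. Every non-open orbit $\Orb(q_0)$ has an open dense subset $O$ such that, whenever $(x,\hx;A)\in O$, a neighbourhood of $x$ is isometric to $(I\times N,\,dr^2+f(r)^2g_N)$, with $I$ an open interval and $f(r)=1$ or $f(r)=r$.
\end{theorem}

\begin{proof}
Let $S_x$ now consist of the pairs at $x$ for which there is $\varepsilon>0$ such that $\Rc m=0$ after $D$-parallel transport along every broken geodesic from $x$ of length less than $\varepsilon$. This is a vector space, and by choosing a basis we find one $\varepsilon$ valid for all its elements. Transport along a geodesic of length less than $\varepsilon$ from $x$ to $y$ injects $S_x$ into $S_y$. Hence the bounded integer $\dim S_x$ is lower semicontinuous, and so is locally constant on an open dense set $M_0\subset M$. On each component of $M_0$, radial transport shows as before that $S$ is a $D$-parallel subbundle.

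By Proposition \ref{p:holonomy}, a component on which $S\neq0$ is locally a product or carries a field $\xi$ with $\nabla\xi=\id$. The zeros of such a field are nondegenerate, hence isolated. Near a point where $|\xi|=c>0$, the level set $N=\{|\xi|=c\}$ is a surface orthogonal to $\xi$, because $\operatorname{grad}|\xi|^2=2\xi$. In the coordinates $(t,y)\mapsto\psi_t(y)$, $y\in N$, given by the flow of $\xi$,
\[
g=\exp(2t)\,(c^2dt^2+g|_N)=dr^2+r^2\,(c^{-2}g|_N),\qquad r=c\exp(t).
\]
Removing the zeros of these fields from $M_0$, we obtain an open dense set $M_1\subset M$ in which every $x$ with $S_x\ne0$ has a neighbourhood of the required form.

Let $\hM_1\subset\hM$ be the complement of the boundary of $\{K=0\}$. It is open and dense. The projections of $\Orb(q_0)$ to $M$ and $\hM$ are submersions, since the velocity $\dot\gamma$ is arbitrary and $A$ is onto. Therefore
\[
O=\{(x,\hx;A)\in\Orb(q_0)\mid x\in M_1,\ \hx\in\hM_1\}
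\]
is open and dense in $\Orb(q_0)$.

Given $q=(x,\hx;A)\in O$, apply Section \ref{s:ann} to the orbit $\cN$ of a point $z\in\rho^{-1}(q)$. If $K(\hx)\neq0$, take a nonzero stationary $\lambda\in E_z$. Otherwise $K$ vanishes near $\hx$, and we take any nonzero $\lambda\in E_z$. Since $|\dot{\hat\gamma}|\le|\dot\gamma|$, all sufficiently short broken geodesics from $x$ lift, and $Kh=0$ along the corresponding transports of $\lambda$. By Proposition \ref{p:adjoint}, $S_x\ne0$.
\end{proof}

\begin{remark}
Cones do give non-open orbits. Let $M=(0,\infty)\times N$ with metric $dr^2+r^2g_N$, let $\xi=r\partial_r$, and let $\hM=\R^2$. Then $\nabla\xi=\id$, so $\hx-A\xi$ is constant along the trajectories of $\Sigma_R$, and no orbit is open.
\end{remark}

\end{document}
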